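# Sampled-Data $H^\infty$ Causal Interpolation: A Closed-Form Filter and the Delay–Accuracy Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an analog signal can be reconstructed from its samples in real time when a delay $d$ is allowed. The signals are described by an even frequency weight, which need not be rational. The error is the sampled-data $H^\infty$ norm, and the optimum is taken over all causal methods, with no restriction on the hold. For uniform sampling and any real $d\ge0$, we give a closed-form filter whose error is at most twice the optimum plus $3\sqrt2$ times the aliasing level. We assume only that this level and the optimum are finite, and that the folded spectrum is bounded below and log-integrable. For low-pass weights, we bound the optimal error from both sides by an integral of the slope of the Bode plot. For high powers of a positive continuous low-pass weight, with delay proportional to the power, the same integral gives the exact exponential rate of the error on every separated sampling set of positive lower Beurling density. The rate depends on the set only through that density. Spline interpolation is treated as a design example.

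## 1. Introduction

Accurate interpolators, such as splines and the sinc series, use samples on both sides of the point to be reconstructed. A real-time system has to wait for the future ones. In audio processing, instrumentation and feedback control the waiting time is limited. A designer therefore needs to know what accuracy a given delay permits, and which filter attains it.

Several causal designs are available. Blu, Thévenaz and Unser [3] constructed causal kernels of maximal approximation order. Meinsma and Mirkin [10], and Michaeli, Pohl and Eldar [11], solved causal least-squares problems by spectral factorization. Nagahara and Yamamoto [12] introduced a worst-case criterion for causal spline interpolation. They approximated the inverse B-spline filter in the discrete-time $H^\infty$ norm and solved the cubic case in closed form. They named the sampled-data $H^\infty$ norm, non-integer delays and fractional orders as subjects for further study.

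The sampled-data norm measures the worst-case error of the analog output. For a rational signal model and a fixed hold, it can be minimized numerically [7, 17]. Closed forms are known without the causality constraint [9], and for fractional delay filters with a first-order model [13]. For band-limited signals with a flat weight, Huang and Zhang [5] recently found the sharp order of the pointwise error from finitely many uniform samples. To our knowledge, no formula has been given for the dependence of the sampled-data optimum on the delay and a general model.

We give such formulas for the problem in which the hold is free. The starting point is that, after the samples are whitened, the non-causal part of the sinc interpolator is a moment sequence of a positive measure, up to signs. This holds for every even model and leads to three results.

- **A closed-form filter** (Proposition 1). Under the assumption (A) below, it is optimal within a factor 2, apart from an additive aliasing term. The comparison includes nonlinear and time-varying methods.
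- **A formula for the optimal error** (Proposition 2). For low-pass models, it is computed from the slope of the Bode plot. It is accurate up to one sample of delay, a logarithmic factor, and a constant that measures the out-of-band decay.
- **A density theorem** (Proposition 3). The formula persists, up to a bounded shift and a power of the delay, on separated sampling sets of bounded discrepancy. For high powers of a positive continuous low-pass model, it gives the exact error exponent on every separated set of positive lower Beurling density. This density is known to govern stable non-causal sampling [8]. We show that it also fixes the whole curve of error exponent against delay.

Section 2 states the problem, and Section 3 derives the filter. Section 4 analyzes the optimal error for uniform and irregular sampling. Section 5 applies the results to splines of any real order, and Section 6 concludes.

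### Notation

- $\hat x(\omega)=\int x(t)e^{-i\omega t}dt$, and $\|x\|$ is the norm of $L^2=L^2(\mathbb R)$.
- $PW_B$ is the space of $x\in L^2$ with $\hat x$ supported in $[-B,B]$. Its elements are entire functions.
- $\zeta=e^{-i\omega}$, $|\omega|<\pi$, is the unit delay, and $\zeta^s:=e^{-i\omega s}$ for real $s$.
- $H^2$ and $H^\infty$ are the Hardy spaces of the disc $|\zeta|<1$, so they represent causal sequences. On the circle, $\|U\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}|U|^2d\omega$.
- $\#S$ is the number of elements of $S$, and $v_+=\max(v,0)$.

## 2. Sampled-data interpolation

A *model* is an even measurable function $f\ge0$ on $\mathbb R$, for example the gain of a filter that generates the signals. With the convention $0/0=0$, put

$$\|x\|_f^2=\frac1{2\pi}\int_{\mathbb R}\frac{|\hat x(\omega)|^2}{f(\omega)^2}\,d\omega,\qquad \mathcal X_f=\{x\in L^2:\|x\|_f<\infty\}.$$

For $f=|\omega|^{-m}$ we have $\|x\|_f=\|x^{(m)}\|$, the quantity minimized by the interpolating spline of degree $2m-1$.

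The *folded spectrum* $G$ and the *aliasing level* $a$ are defined by

$$G(\omega)=\sum_{p\in\mathbb Z}f(\omega+2\pi p)^2,\qquad a^2=\operatorname*{ess\,sup}_{|\omega|<\pi}\sum_{p\ne0}f(\omega+2\pi p)^2 .$$

We always assume

$$a<\infty,\qquad \operatorname{ess\,inf}G>0,\qquad \log G\in L^1(-\pi,\pi).\tag{A}$$

Then every $x\in\mathcal X_f$ has $\hat x\in L^1$ and is continuous.

Let $X\subset\mathbb R$ be the set of sampling instants. A *method with delay $d\geq0$* is any map $R:\mathcal X_f\to L^2$ with the following property: for every $c\in\mathbb R$, if $x_1=x_2$ on $X\cap(-\infty,c)$, then $Rx_1=Rx_2$ on $(-\infty,c-d)$. Its error $J(R)$ is the least constant such that $\|x-Rx\|\le J(R)\|x\|_f$ for all $x$.

**Problem 1.** *Determine $\gamma(f,X,d)=\inf_RJ(R)$ over all methods with delay $d$, and find a method that comes close to it.*

We write $\gamma(d)$ when $X=\mathbb Z$ and the model is understood. The optimum is determined by the signals whose past samples vanish.

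**Lemma 1.** *We have*

$$\gamma(f,X,d)=\sup\big\{\|x\|_{L^2(-\infty,c-d)}:\ c\in\mathbb R,\ \|x\|_f\le1,\ x=0\text{ on }X\cap(-\infty,c)\big\}.$$

*In particular, $\gamma$ does not decrease if $f$ is increased or points are removed from $X$.*

*Proof.* Denote the supremum by $\Gamma$. If $J(R)<\infty$, then $R0=0$. For $x$ as in the supremum we get $Rx=0$ on $(-\infty,c-d)$, and so $\gamma\ge\Gamma$.

For the converse we use Arveson's distance formula [2]. Given a chain of closed subspaces of a Hilbert space, with orthogonal projections $P$, the distance from an operator $A$ to the operators that leave all these subspaces invariant is $\sup_P\|(I-P)AP\|$.

If $f$ is bounded, $\mathcal X_f$ is a Hilbert space. Let $\mathcal N_c$ be its closed subspace of signals vanishing on $X\cap(-\infty,c)$. Apply the formula on $\mathcal X_f\oplus L^2$ to $A(x,y)=(0,x)$ and the chain $\mathcal N_c\oplus L^2(c-d,\infty)$. The distance is $\Gamma$. The $\mathcal X_f\to L^2$ block of an approximating operator is a linear method with delay $d$, so $\gamma\le\Gamma$.

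In general, take such methods $R_K$ for the models $f_K=\min(f,K)$, with errors at most $\Gamma+1/K$. The sets $\mathcal X_{f_K}$ equal $\mathcal X_f$, and $\|x\|_{f_K}\downarrow\|x\|_f$. If $\Gamma<\infty$, the weak limits of $R_Kx$ along a fixed free ultrafilter on the positive integers define a method with error at most $\Gamma$. ∎

## 3. Causal interpolation by $H^\infty$ optimization

In this section $X=\mathbb Z$.

### 3.1 The non-causal sinc interpolator

For $x\in\mathcal X_f$, write $\hat x_p=\hat x(\omega+2\pi p)$. The samples have the transform $U=\sum_kx(k)\zeta^k=\sum_p\hat x_p$. The sinc interpolant $\mathcal Ix\in PW_\pi$ has Fourier transform $U$ on $(-\pi,\pi)$. Hence

$$\|x-\mathcal Ix\|^2=\Big\|\sum_{p\ne0}\hat x_p\Big\|_2^2+\sum_{p\ne0}\|\hat x_p\|_2^2 .$$

The Cauchy–Schwarz inequality gives

$$\|x-\mathcal Ix\|\le\sqrt2\,a\|x\|_f,\qquad \|U/\sqrt G\|_2\le\|x\|_f.\tag{1}$$

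Every square integrable $U$ occurs with equality in the second bound: take $\hat x=Uf^2/G$, with $U$ extended periodically.

Suppose that $x(k)=0$ for $k<0$, so that $U\in H^2$. For $\operatorname{Re}t>0$, termwise integration gives

$$\mathcal Ix(-t)=\frac{\sin\pi t}{\pi}\sum_{k\ge0}\frac{(-1)^kx(k)}{t+k}=\frac{\sin\pi t}{\pi}\int_0^1U(-r)\,r^{t-1}dr.\tag{2}$$

This classical identity is related to Ramanujan's interpolation formula [4, Ch. XI]. Similar Stieltjes integrals are used in [5].

### 3.2 A causal filter in closed form

Let $\Phi$ be the outer (minimum-phase) function with $|\Phi|^2=G$ on the circle and $\Phi(0)>0$. By (A), $1/\Phi\in H^\infty$. Since $G$ is even, $\Phi$ is positive on $(-1,1)$, and

$$\log\Phi(-r)=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{1-r^2}{1+2r\cos\omega+r^2}\log G(\omega)\,d\omega .$$

Let $\Phi_K\in H^\infty$ be the corresponding function for $\min(G,K)$. As $K\to\infty$, we have $\Phi_K(-r)\uparrow\Phi(-r)$. Also $1/\Phi_K\to1/\Phi$ in $H^2$, because these functions are uniformly bounded, converge pointwise in the disc, and have norms converging to $\|1/\Phi\|_2$.

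Every time instant is uniquely $k-s$ with $k\in\mathbb Z$ and $d<s\le d+1$. The sequence $k\mapsto\mathcal Ix(k-s)$ has the transform $\zeta^sU$. We replace the non-causal filter $\zeta^s$ by

$$\psi_s=\zeta^s-\frac{E_s}{\Phi},\qquad E_s(\zeta)=\frac{\sin\pi s}{\pi}\int_0^1\Big(\frac{\zeta}{\zeta+r}+\frac{\zeta}{1+r\zeta}\Big)\Phi(-r)\,r^{s-1}dr.\tag{3}$$

The first fraction cancels the non-causal part. The second adds its mirror image in time, so that the kernel vanishes at the Nyquist frequency. We define $R_dx$ by requiring that $k\mapsto R_dx(k-s)$ have the transform $\psi_sU$.

The error will be expressed through

$$W(d)^2=\sup_{0\le\rho<1}\int_d^{d+1}\Big(\frac{\sin\pi s}{\pi}\int_0^1k_\rho(r)\Phi(-r)\,r^{s-1}dr\Big)^2ds,\qquad k_\rho(r)=\frac{1-\rho^2}{(1-\rho r)^2}.\tag{4}$$

For the rest of this subsection, assume $W(d)<\infty$.

*Size of the correction.* Fix $|\omega|<\pi$ and put

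$$\sigma=\cos\frac\omega2,\qquad\rho=\frac{1-\sigma}{1+\sigma},\qquad q=\frac{1-r}{1+r}.$$

The kernel in (3) equals $(1+r)(1+\zeta)/|\zeta+r|^2$. We have $|1+\zeta|=2\sigma$ and $|\zeta+r|^2=(1+r)^2(q^2+\sigma^2-q^2\sigma^2)$. Therefore

$$\Big|\frac{\zeta}{\zeta+r}+\frac{\zeta}{1+r\zeta}\Big|=\frac{2\sigma}{(1+r)(q^2+\sigma^2-q^2\sigma^2)},\qquad k_\rho(r)=\frac{2\sigma(1+q)}{(1+r)(q+\sigma)^2}.$$

Since $q^2+\sigma^2-q^2\sigma^2\ge\sigma^2$ and $0\le q\le1$,

$$(1+q)(q^2+\sigma^2-q^2\sigma^2)\ge q^2+\sigma^2\ge\tfrac12(q+\sigma)^2 .$$

Thus the kernel has modulus at most $2k_\rho(r)$. As $\rho$ depends only on $\omega$, and $\Phi(-r)>0$, we obtain

$$\int_d^{d+1}|E_s(\zeta)|^2ds\le4W(d)^2,\qquad|\omega|<\pi.\tag{5}$$

In particular, the filter is stable: it is a bounded map from $\ell^2$ to $L^2$.

*Causality.* Suppose first that $G$ is bounded. For $n\ge0$, formula (2) with $U=\Phi$ and $t=s+n$ shows that the coefficient of $\zeta^{-n}$ in $\zeta^s\Phi$ is

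$$\frac{\sin\pi s}{\pi}\int_0^1(-r)^n\Phi(-r)\,r^{s-1}dr .$$

The function $E_s$ has the same coefficient, since $\zeta/(\zeta+r)=\sum_{n\ge0}(-r)^n\zeta^{-n}$ and $\zeta/(1+r\zeta)$ contains only positive powers. Hence $\zeta^s\Phi-E_s\in\zeta H^2$, and so $\psi_s\in\zeta H^2$.

For unbounded $G$, apply this argument to $\Phi_K$. The corresponding functions $E_{s,K}$ tend pointwise to $E_s$ and satisfy $|E_{s,K}|\le|E_s|$. By (5), $E_s$ is square integrable for almost every $s$. For such $s$, $E_{s,K}/\Phi_K\to E_s/\Phi$ in mean square, and again $\psi_s\in\zeta H^2$.

Thus $R_dx(k-s)$ uses only the samples at times $j\le k-1$. Since $k-1\le(k-s)+d$, the method $R_d$ has delay $d$.

### 3.3 Near-optimality

The sequence $k\mapsto(\mathcal Ix-R_dx)(k-s)$ has the transform $E_sU/\Phi$. By (5) and (1),

$$\|\mathcal Ix-R_dx\|^2=\int_d^{d+1}\|E_sU/\Phi\|_2^2\,ds\le4W(d)^2\|x\|_f^2 .$$

Hence $J(R_d)\le2W(d)+\sqrt2a$.

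For the lower bound we allow $W(d)=\infty$. Take

$$U=\Phi_K\,\frac{\sqrt{1-\rho^2}}{1+\rho\zeta},\qquad\hat x=Uf^2/G .$$

Then $\|x\|_f\le1$, and $x$ vanishes at the negative integers. By (2),

$$\sum_{n\ge0}\sqrt{1-\rho^2}\,(-\rho)^n\,\mathcal Ix(-s-n)=\frac{\sin\pi s}{\pi}\int_0^1k_\rho(r)\Phi_K(-r)\,r^{s-1}dr .$$

By the Cauchy–Schwarz inequality, the square of the left side is at most $\sum_n|\mathcal Ix(-s-n)|^2$. The integral of this sum over $d<s\le d+1$ is $\|\mathcal Ix\|^2_{L^2(-\infty,-d)}$. By Lemma 1 and (1), that is at most $(\gamma(d)+\sqrt2a)^2$. Letting $K\to\infty$ and taking the supremum over $\rho$ gives $W(d)\le\gamma(d)+\sqrt2a$.

We have proved our first main result.

**Proposition 1.** *Let $f$ satisfy (A), and let $d\ge0$ be real. Then $\gamma(d)$ is finite if and only if $W(d)$ is finite. In that case (3) is a stable linear method with delay $d$, and*

$$W(d)-\sqrt2\,a\ \le\ \gamma(d)\ \le\ J(R_d)\ \le\ 2W(d)+\sqrt2\,a .$$

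*In particular, $J(R_d)\le2\gamma(d)+3\sqrt2\,a$.*

**Remark 1.** The correction in (3) is a bounded symbol for a Hankel matrix of moments. Widom [16] characterized the boundedness of such matrices. Adamo, Neeb and Schober [1, Theorem 4.1] constructed the analogous odd symbol on the half-plane. Our contribution is the reduction of Problem 1 to such matrices for every model, with a comparison that holds for all intersample positions $s$ at once.

## 4. Performance analysis

We call a model *low-pass* if it is nonincreasing and left-continuous on $(0,\infty)$, $f(\pi)>0$, $\log f\in L^1(0,\pi)$, and

$$\kappa^2:=\sum_{j\ge1}\frac{f(j\pi)^2}{f(\pi)^2}<\infty .$$

Then $\kappa\ge1$, $a\le\kappa f(\pi)$, and (A) holds. If $f$ falls by at least 20 dB per decade beyond the Nyquist frequency, then $\kappa\le\pi/\sqrt6<1.29$.

Let $\mu=-d\log f$ be the slope of the Bode plot, regarded as a positive measure on $(0,\pi)$. Define

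$$\tau(u)=\frac1\pi\int_{(0,\pi)}\frac{\sin\omega}{\cosh u+\cos\omega}\,d\mu(\omega),\qquad L(d)=\int_0^\infty\big(\tau(u)-d\big)_+\,du,\tag{6}$$

and put

$$M(d)=M_f(d)=f(\pi)\,e^{L(d)}.$$

We show that $M(d)$ describes the optimal error.

### 4.1 Uniform sampling

**Proposition 2.** *For every low-pass model,*

$$\frac{M(d+1)}{9\,(1+L(d+1))}\ \le\ \gamma(d)\ \le\ J(R_d)\ \le\ 3\kappa\,M(d-1).$$

*The lower bound holds for all real $d\ge0$, and the upper bounds for all real $d\ge1$.*

*Proof.* Let $\Phi_0$ be the outer function with modulus $f$ on $|\omega|<\pi$ and $\Phi_0(0)>0$. At the point $-e^{-u}$, the Poisson integral of the indicator of $[-\omega,\omega]$ is

$$\frac2\pi\arctan\Big(\tanh\frac u2\tan\frac\omega2\Big)=\frac1\pi\int_0^u\frac{\sin\omega}{\cosh v+\cos\omega}\,dv .$$

Since $\log f(\omega)=\log f(\pi)+\mu([|\omega|,\pi))$, Tonelli's theorem gives

$$\log\Phi_0(-e^{-u})=\log f(\pi)+\int_0^u\tau(v)\,dv .$$

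The function $\tau$ is nonnegative, nonincreasing and integrable. Hence $\Phi_0(-r)$ is nonincreasing in $r$, and

$$M(d)=\sup_{0<r<1}r^d\,\Phi_0(-r).\tag{7}$$

On $|\omega|<\pi$ we have $G\le f^2+a^2\le2\kappa^2f^2$, so $\Phi(-r)\le\sqrt2\kappa\Phi_0(-r)$. Also $\int_0^1k_\rho\,dr=1+\rho\le2$ and $\int_d^{d+1}\sin^2\pi s\,ds=\frac12$. For $d\ge1$ it follows that $W(d)\le\frac2\pi\kappa M(d-1)$. Proposition 1 now gives the upper bound, because $4/\pi+\sqrt2<3$.

For the lower bound, replace $f$ by the smaller model $f1_{[-\pi,\pi]}$, which has $a=0$ and $\Phi=\Phi_0$. Take $\rho=e^{-u}$ in (4). For $\rho\le r<1$ we have $k_\rho(r)\ge1/(1-\rho^2)\ge1/(2u)$ and $r^{s-1}\ge r^d$. Therefore

$$\gamma(d)\ge\frac{f(\pi)}{2\sqrt2\,\pi}\cdot\frac1u\int_0^ue^{g(v)}dv,\qquad g(v)=\int_0^v\big(\tau(v')-d-1\big)dv' .$$

The function $g$ is concave, $g(0)=0$, and its maximum is $L=L(d+1)$. If $L>0$, choose $u$ with $g(u)=L$. Then $g(v)\ge Lv/u$ on $[0,u]$, so the mean of $e^g$ is at least $(e^L-1)/L\ge e^L/(1+L)$. If $L=0$, let $u\to0$. Finally, $2\sqrt2\pi<9$. ∎

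Thus $L(d)$ measures the loss caused by causality on a logarithmic scale. By (6), it is the area under the curve $\tau$ that lies above the level $d$.

**Remark 2.** Suppose that $f$ is also continuous at $\pi$. The signals $b(t)\sin\pi t$, with $b$ of small bandwidth, show that $\gamma(d)\ge f(\pi)$. Hence $J(R_d)\le(2+3\sqrt2\kappa)\gamma(d)$. If $\kappa\le\pi/\sqrt6$, the filter (3) is therefore optimal within a factor 8 at every delay, with no additive term.

### 4.2 Irregular sampling

Let $X$ be *$\delta$-separated*, meaning that distinct points are at least $\delta$ apart, where $0<\delta\le1$. Put $n_X(\ell)=\min_c\#(X\cap[c,c+\ell))$. This function is superadditive, and the *lower Beurling density* of $X$ is

$$D^-(X)=\lim_{\ell\to\infty}\frac{n_X(\ell)}{\ell}=\sup_{\ell>0}\frac{n_X(\ell)}{\ell}.$$

**Proposition 3.** *Let $X$ be $\delta$-separated.*

*(a) Suppose that $|\#(X\cap I)-|I||\le\Delta$ for all bounded intervals $I$. There is a number $p$, depending only on $\delta$ and $\Delta$, such that for every low-pass model and every $d\ge p$,*

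$$d^{-p}M(d+p)\le\gamma(f,X,d)\le\kappa\,d^{\,p}M(d-p).$$

*(b) Suppose only that $D=D^-(X)>0$. Let $f$ be a low-pass model that is positive and continuous on $(0,\infty)$, and put $f_D(\omega)=f(D\omega)$. Then, for every $\alpha>0$,*

$$\lim_{n\to\infty}\gamma(f^n,X,\alpha n)^{1/n}=M_{f_D}(\alpha D).$$

An irregular set has no transfer function, so Section 3 does not apply directly. Instead we move the zeros of a signal from one set to another by a quotient of canonical products. This device is classical in the theory of nonharmonic Fourier series [14, 18]. We need two further facts about it: a bound with explicit dependence on $\Delta$, and a bound that is uniform over all low-pass norms.

Below, $C$ denotes constants that depend only on $\delta$, and $\Delta\ge1$. We call $S\subset(-\infty,0)$ *$\Delta$-regular* if it is $\delta$-separated and $|\#(S\cap[-t,0))-t|\le\Delta$ for all $t\ge0$.

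**Lemma 2.** *For $\Delta$-regular sets $S$ and $T$, there is a meromorphic function $Q$, with only real poles, such that:*

1. *$|Q(z)|\le C^\Delta/(1+|z|)$ for $|\operatorname{Im}z|\ge1$.*
2. *$|Q(z)|\ge(2+|z|/\Delta)^{-C\Delta}$ if $|\operatorname{Im}z|\le1$ and $\operatorname{dist}(z,S)\ge\delta/8$.*
3. *If $x\in PW_B$ vanishes on $T$, then $Qx\in PW_B$, and $Qx$ vanishes on $S\cap(-\infty,-16\Delta)$.*

*Proof.* List the points as $s_1>s_2>\cdots$ and $t_1>t_2>\cdots$. Then $|s_k+k|\le\Delta$ and $|t_k+k|\le\Delta$. Put

$$Q_0(z)=\prod_{k\ge1}\frac{(z-s_k)\,|i-t_k|}{(z-t_k)\,|i-s_k|}.$$

The factors are $1+O(k^{-2})$ locally uniformly, so the product converges. Moreover $|Q_0(i)|=1$ and $|Q_0(\bar z)|=|Q_0(z)|$.

Let $\nu(t)=\#\{k:s_k>t\}-\#\{k:t_k>t\}$. Then $|\nu|\le2\Delta$ and $|\nu(t)-\nu(t')|\le1+|t-t'|/\delta$. For $z=\xi+i\eta$ with $\eta\ge1$,

$$\frac{Q_0'(z)}{Q_0(z)}=\int_{\mathbb R}\frac{\nu(t)}{(z-t)^2}\,dt=\int_{\mathbb R}\frac{\nu(t)-\nu(\xi)}{(z-t)^2}\,dt .$$

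The first integral has modulus at most $2\pi\Delta/\eta$. For $\eta\le\Delta$, splitting the second at $|t-\xi|=\Delta$ bounds it by $C\log(2\Delta/\eta)$. Put $Y=\Delta+|z|$ and integrate along the segments $i\to iY\to\xi+iY\to z$. This gives

$$\big|\log|Q_0(z)|\big|\le C\Delta+13\Delta\log(Y/\Delta),\qquad|\operatorname{Im}z|\ge1.\tag{8}$$

Now let $|\eta|\le1$. For real $t$ we have $|z-t|^2\le|\xi+i-t|^2\le|z-t|^2+1$. If $\operatorname{dist}(z,S)\ge\delta/8$, separation gives $\prod_k(1+|z-s_k|^{-2})\le C$. Hence

$$|Q_0(z)|\ge C^{-1}|Q_0(\xi+i)|.\tag{9}$$

In the same way, $|Q_0(z)|\le C|Q_0(\xi+i)|$ if $\operatorname{dist}(z,T)\ge\delta/8$.

Set

$$N=\lceil14\Delta\rceil,\qquad P(z)=\prod_{k\le N}(z-s_k),\qquad Q=\Delta^NQ_0/P .$$

The zeros of $P$ lie in $[-16\Delta,0)$, so $|P(z)|\le(16Y)^N$. Together with (8) and (9), this proves 2.

For $|\operatorname{Im}z|\ge1$ we also have $|P(z)|\ge(Y/C)^N$. Indeed, if $|z|\ge33\Delta$, each factor has modulus at least $Y/2$. Otherwise $Y\le34\Delta$, and the $j$th nearest zero is at distance at least $j\delta/4$, so $|P(z)|\ge N!\,(\delta/4)^N$. Now (8) gives $|Q(z)|\le C^\Delta(\Delta/Y)^\Delta$, which proves 1.

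In 3, the functions $Q_0x$ and $Qx$ are entire, and $Qx$ vanishes at $s_k$ for $k>N$. The bound after (9), with the maximum principle on the discs of radius $\delta/8$ about $T$, shows that $Q_0x$ grows at most polynomially in $|\operatorname{Im}z|\le1$. The same is then true of $Qx$. By 1, $Qx$ has exponential type at most $B$ and is square integrable on $\operatorname{Im}z=1$. The Paley–Wiener theorem completes the proof. ∎

**Lemma 3.** *Let $x\in PW_B$. Let the functions $Q_j$ be analytic off the real axis, with $\sum_j|Q_j(z)|^2\le A^2$ for $|\operatorname{Im}z|\ge1$, and suppose that $y_j=Q_jx\in PW_B$. If the model $f$ is positive and nonincreasing on $(0,B]$, then*

$$\sum_j\|y_j\|_f^2\le A^2e^{2B}\|x\|_f^2 .$$

*Proof.* Fix $\sigma\ge0$ and write $x=x_-+x_+$, where $\hat x_-=\hat x1_{(-\infty,-\sigma)}$. The function $e^{i\sigma z}Q_j(z)x_+(z)$ lies in the Hardy space $H^2$ of the half-plane $\operatorname{Im}z>1$. Hence $(Q_jx_+)(\cdot+i)$ has no spectrum below $-\sigma$. The Fourier transform of $y_j(\cdot+i)$ is $e^{-\omega}\hat y_j$. It follows that

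$$\sum_j\frac1{2\pi}\int_{-\infty}^{-\sigma}|\hat y_j|^2\le\sum_j\|(Q_jx_-)(\cdot+i)\|^2\le A^2e^{2B}\|x_-\|^2 .$$

The lower half-plane gives the same bound for $\omega>\sigma$. Therefore

$$\sum_j\int_{|\omega|>\sigma}|\hat y_j|^2\le A^2e^{2B}\int_{|\omega|>\sigma}|\hat x|^2\qquad(\sigma\ge0).$$

On $[-B,B]$, the weight $f^{-2}$ is almost everywhere a positive superposition of the indicators of $\{|\omega|>\sigma\}$. The claim follows. ∎

*Proof of Proposition 3.* Put $B=2\pi/\delta$. We use two classical facts.

- **Plancherel–Pólya inequality** [18]. If $\hat g$ is supported in an interval of length at most $2B$, then $\|g|_X\|_{\ell^2}\le C\|g\|$.
- **Ingham's theorem** [6], in dual form. Every $v\in\ell^2(X)$ equals $g|_X$ for some $g\in PW_B$ with $\|g\|\le C\|v\|_{\ell^2}$.

With $f_\lambda(\omega)=f(\lambda\omega)$, a change of time scale gives

$$\gamma(f,X,d)=\gamma(f_\lambda,\lambda X,\lambda d).\tag{10}$$

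We may thus assume $D=1$ in (b). We also normalize $f(\pi)=1$, so that $M\ge1$. In the lower bounds we may assume that $f$ is bounded, because $M_{\min(f,K)}\uparrow M_f$ by (7).

*Step 1: the lower bound in (a).* Let $x\in PW_\pi$ have sample transform $\Phi_0$. Then $\|x\|_f=1$, and $x$ vanishes at the negative integers. Since $\Phi_0(-r)$ is nonincreasing,

$$\int_0^1\Phi_0(-r)\,r^{t-1}dr\ge\Phi_0(-\rho)\,\rho^t/t\qquad(0<\rho<1,\ t>0).$$

By (2) and (7), $|x(-t)|\ge|\sin\pi t|\,M(t)/(\pi t)$.

Let $S$ be any $\Delta$-regular set, and let $d_1\ge1$. In $[-d_1-\delta,-d_1]$, the points at distance at least $\delta/8$ from $S\cup\mathbb Z$ have measure at least $\delta/2$. Apply Lemma 2 with $T=\{-1,-2,\dots\}$, and then Lemma 3 with bandwidth $\pi$. A constant multiple $y\in PW_\pi$ of $Qx$ satisfies

$$\begin{gathered}\|y\|_f\le1,\qquad y=0\ \text{ on }S\cap(-\infty,-16\Delta),\\ \|y\|_{L^2(-d_1-1,-d_1)}\ge(2+d_1/\Delta)^{-C\Delta}M(d_1+1).\end{gathered}\tag{11}$$

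Take $S=X\cap(-\infty,0)$ and $d_1=d+16\Delta$. Lemma 1, with $c=-16\Delta$, gives the lower bound for all sufficiently large $p$.

*Step 2: the upper bound in (a).* In this step the constants may also depend on $\Delta$. The hypothesis is invariant under translation. By Lemma 1, it is therefore enough to bound $\|x\|_{L^2(-\infty,-d)}$ when $\|x\|_f\le1$ and $x=0$ on $X\cap(-\infty,0)$.

We first pass to a band-limited signal. Put $\tilde f=\max(f,1)1_{[-B,B]}$. Let $x_j$ be the part of $x$ with spectrum in $j\pi\le|\omega|<(j+1)\pi$. Then

$$\sum_{j\ge1}\|x_j\|\le\sum_{j\ge1}f(j\pi)\|x_j\|_f\le\kappa .$$

By the two classical facts, there is $g\in PW_B$ with $g=x-x_0$ on $X$ and $\|g\|\le C\kappa$. The function $h=x_0+g\in PW_B$ agrees with $x$ on $X$, and

$$\|x-h\|+\|h\|_{\tilde f}\le C\kappa.\tag{12}$$

Next we claim that every $y\in PW_B$ that vanishes at the negative integers satisfies

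$$|y(-t)|\le C\,M(\operatorname{Re}t-1)\,\|y\|_{\tilde f}\qquad(\operatorname{Re}t\ge1,\ |\operatorname{Im}t|\le1).\tag{13}$$

The model $\tilde f$ has aliasing level at most $C$, and its folded spectrum is at most $Cf^2$ on $|\omega|<\pi$. By (1), $\|y-\mathcal Iy\|\le C\|y\|_{\tilde f}$. As $y-\mathcal Iy\in PW_B$, such a bound also holds pointwise in the strip. Again by (1), the sample transform $U$ of $y$ satisfies $\|U/\Phi_0\|_2\le C\|y\|_{\tilde f}$. Since $U/\Phi_0\in H^2$,

$$|U(-r)|\le C\,\Phi_0(-r)\,(1-r^2)^{-1/2}\|y\|_{\tilde f}.$$

Inserting this into (2) and using (7) proves (13).

For $j=0,1,2,\dots$, let $Q_j$ be given by Lemma 2 with $S=\{-1,-2,\dots\}$ and $T=(X+j)\cap(-\infty,0)$. Put $y_j(z)=Q_j(z)h(z-j)$. This function lies in $PW_B$ and vanishes at the integers below $-k_0$, where $k_0=\lceil16\Delta\rceil$. By property 1, $\sum_j|Q_j(z+j)|^2\le C$ for $|\operatorname{Im}z|\ge1$. Lemma 3 and (12) give

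$$\sum_j\|y_j\|_{\tilde f}^2\le C\kappa^2 .$$

Let $d\ge k_0+3$, and consider the rectangle $|\operatorname{Re}z+\lfloor d\rfloor|\le\frac12$, $|\operatorname{Im}z|\le1$. Its boundary is at distance at least $\frac12$ from $\mathbb Z$. Property 2, and (13) applied to $y_j(\cdot-k_0)$, give

$$|h(z-j)|\le C\,d^{\,C}M(d-k_0-3)\,\|y_j\|_{\tilde f}$$

on the boundary, and hence in the whole rectangle. The translates of the rectangle by $-j$ cover $(-\infty,-d)$. Squaring, summing over $j$ and using (12), we get

$$\|x\|_{L^2(-\infty,-d)}\le C\kappa\,d^{\,C}M(d-k_0-3).$$

Since $M$ is nonincreasing, this proves (a).

*Step 3: the upper bound in (b).* By (7), $M_{f^n}(d)=M_f(d/n)^n$. Also $\log M_f$ is convex and finite, hence continuous on $(0,\infty)$. The constant $\kappa$ of $f^n$ does not increase with $n$.

Let $0<\lambda<1$. The set $\lambda X$ has lower density greater than one. So for some integer $\ell$, each interval $[k\ell,(k+1)\ell)$ contains at least $\ell$ of its points. Keeping exactly $\ell$ points in each interval gives a set to which (a) applies. By (10),

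$$\limsup_{n\to\infty}\gamma(f^n,X,\alpha n)^{1/n}\le M_{f_\lambda}(\lambda\alpha).$$

As $\lambda\uparrow1$, $\log f_\lambda\to\log f$ in $L^1(-\pi,\pi)$, and uniformly on $\pi/2\le|\omega|\le\pi$. The Poisson kernel at $-r$ is at most one for $|\omega|\le\pi/2$. Hence the corresponding functions $\log\Phi_0(-r)$ converge uniformly in $r$. By (7), $M_{f_\lambda}(\lambda\alpha)\to M_f(\alpha)$.

*Step 4: the lower bound in (b).* Recall that $f$ may be taken bounded. Fix $0<\varepsilon<1$ and an integer $k_1\ge1+\log(f(0+)/f(B))$. Put

$$\ell=(\alpha+1+3k_1/\varepsilon)\,n,\qquad\Delta=1+\sup_{0\le t\le\ell}\big(t-n_X(t)\big).$$

Since $D=1$, we have $\Delta=o(n)$ and $n_X(\ell)\le\ell$. Translate $X$ so that $[-\ell,0)$ contains exactly $n_X(\ell)$ points. For $0\le t\le\ell$,

$$n_X(t)\le\#(X\cap[-t,0))\le\ell-n_X(\ell-t).$$

Hence the set

$$S=(X\cap[-\ell,0))\cup\{-\ell-1,-\ell-2,\dots\}$$

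is $\Delta$-regular. Take $y$ from (11), for the model $f^n$ and $d_1=\alpha n+16\Delta$. Because $\Delta\log(2+d_1/\Delta)=o(n)$,

$$\|y\|_{L^2(-d_1-1,-d_1)}\ge e^{-o(n)}M_f(\alpha)^n .$$

It remains to remove the samples of $y$ to the left of $-\ell$. Put

$$V(t)=\Big(\frac{\sin v}{v}\Big)^{k_1n},\qquad v=\frac{\varepsilon(t+d_1)}{k_1n}.$$

For large $n$ we have $V\ge\frac12$ on $[-d_1-1,-d_1]$, and $|V|\le e^{-k_1n}$ on $(-\infty,-\ell]$. Moreover, $V$ is an average of the exponentials $e^{i\xi(t+d_1)}$ with $|\xi|\le\varepsilon$. Therefore

$$\|Vy\|_{f^n}\le\beta^n,\qquad\beta=\sup_{0<\omega\le\pi}\frac{f(\omega)}{f(\omega+\varepsilon)}.$$

Since $\|y\|\le f(0+)^n$, the two classical facts give $g\in PW_B$ with $\|g\|\le Ce^{-k_1n}f(0+)^n$ that equals $Vy$ on $X\cap(-\infty,-\ell)$ and vanishes on the rest of $X$. By the choice of $k_1$, both $\|g\|$ and $\|g\|_{f^n}$ are at most $Ce^{-n}$.

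The signal $Vy-g$ vanishes on $X\cap(-\infty,-16\Delta)$. As $M_f\ge1$ and $\beta\ge1$, Lemma 1 gives

$$\liminf_{n\to\infty}\gamma(f^n,X,\alpha n)^{1/n}\ge M_f(\alpha)/\beta .$$

By uniform continuity, $\beta\to1$ as $\varepsilon\to0$. This completes the proof. ∎

In particular, no separated arrangement of the sampling instants has a better or worse error exponent than uniform sampling of the same lower density.

## 5. Design example

We return to splines. Let $f(\omega)=|\omega|^{-m}$ with real $m\ge1$, so that $\kappa\le\pi/\sqrt6$. For integer $m$, the best non-causal error is $\pi^{-m}$, and cardinal spline interpolation of degree $2m-1$ attains it [15]. We ask how much delay is needed to reach this accuracy up to a constant factor.

Here $d\mu=m\,d\omega/\omega$. Substituting $\frac1\omega=\frac1\pi+\frac{\pi-\omega}{\pi\omega}$ into (6) gives

$$\tau(u)=\frac{2m}{\pi^2}\log\coth\frac u2+m\,\theta(u),\qquad0\le\theta(u)\le\frac1\pi\int_0^\pi\frac{\pi-\omega}{\pi\omega}\tan\frac\omega2\,d\omega\le\frac12 .$$

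The last step uses $\sin\frac\omega2\le\frac\omega2$ and $\cos\frac\omega2\ge1-\frac\omega\pi$. The function $\log\coth(u/2)$ is its own inverse on $(0,\infty)$. Hence, for $b\ge0$,

$$\int_0^\infty\Big(\log\coth\frac u2-b\Big)_+du=\int_b^\infty\log\coth\frac u2\,du=2\sum_{k\ge1,\ k\text{ odd}}\frac{e^{-kb}}{k^2}.$$

This number lies between $2e^{-b}$ and $\frac{\pi^2}4e^{-b}$. Therefore

$$L(d)\ge\frac{4m}{\pi^2}\,e^{-\pi^2d/(2m)}\quad(d\ge0),\qquad L(d)\le\frac m2\,e^{-\pi^2(d-m/2)/(2m)}\quad(d\ge m/2).\tag{14}$$

**Corollary 1.** *Let $f=|\omega|^{-m}$ with real $m\ge1$, and let $X=\mathbb Z$. The filter (3) has error at most $7\pi^{-m}$ whenever*

$$d\ge\frac{2}{\pi^2}\,m\log m+\frac m2+1 .$$

*Conversely, if any method with delay $d$ has error at most $A\pi^{-m}$, where $A\ge1$, then*

$$d\ge\frac2{\pi^2}\,m\log\frac{m}{5\log(18A)}-1 .$$

*Proof.* In the first case (14) gives $L(d-1)\le\frac12$. Proposition 2 applies, and $3\kappa e^{1/2}<7$. In the second case, Proposition 2 and the inequality $1+L\le2e^{L/2}$ give $L(d+1)\le2\log(18A)$. The claim follows from (14), since $4/\pi^2>2/5$. ∎

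A delay proportional to the order is therefore not enough when the order is high. By Proposition 3(b) and (14), on every separated set of lower density one, and for integer $m\to\infty$,

$$\frac1m\log\big(\pi^m\,\gamma(|\omega|^{-m},X,\alpha m)\big)\ \longrightarrow\ \int_0^\infty\Big(\frac1\pi\int_0^\pi\frac{\sin\omega}{\cosh u+\cos\omega}\,\frac{d\omega}\omega-\alpha\Big)_+du\ >\ 0$$

for every $\alpha>0$. The loss against non-causal spline interpolation is then exponential in $m$, whatever basis function or algorithm is used.

## 6. Conclusion

For every model satisfying (A) and every real delay with finite optimal error, we have given a closed-form causal interpolator. It is within a factor 2 of the sampled-data $H^\infty$ optimum, apart from an aliasing term. For low-pass models, the optimum is described by the integral (6). For high powers of a positive continuous low-pass model, its exponential rate depends on a separated sampling set of positive lower Beurling density only through that density.

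The lower bounds apply to every architecture, including those of [3, 12, 17]. The upper bounds use a free hold, and the filter (3) is in general non-rational, with an infinite impulse response. Matching formulas for a prescribed hold, or for a prescribed number of taps, are not obtained here.
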